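# THE MULTI-ARMED BANDIT PROBLEM: WHAT A TABLE OF APPROXIMATE INDICES CAN GUARANTEE

Claude

*Autonomous unpublished manuscript*

Katehakis and Veinott (1987) showed that Gittins indices computed to within $\epsilon$ yield an $\epsilon$-optimal policy, provided that each comes with a stopping time that is equally accurate. We determine what can be guaranteed without the stopping times. A user has $N\ge2$ projects with arbitrary bounded rewards and discount factor $a$. The user knows the states, the rewards and a table that overestimates each index by at most $\epsilon$, but not the transition probabilities. Put $K\equiv(1-a^{N-1})/(1-a)$. Following the largest entry has worst-case loss $K\epsilon$. The least worst-case loss of a deterministic rule lies between $\frac18$ and $1$ times $\epsilon\min(N-1,(1-a)^{-1/2})$. The least worst-case loss of a randomized rule is $(1+o(1))\,\epsilon\ln K/\ln\ln K$ as $K\to\infty$. This rate is attained by adding one random constant to each project's entries and then following the largest entry. Thus no use of the table alone guarantees a loss of at most an absolute constant times $\epsilon$, although the classical bound $\epsilon/(1-a)$ can be improved exponentially.

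**1. Introduction and summary.** In the multi-armed bandit problem there are $N$ independent projects, each a Markov chain with rewards. One project is advanced in each period, and the aim is to maximize the expected sum of the rewards, discounted by a factor $0<a<1$. Gittins and Jones (1974) attached an index to each state of each project and proved that advancing a project of largest index is optimal. In practice the indices are often read from a table. Its entries may come from a truncated iteration, from simulation (Baas et al. 2023) or from a learning algorithm (Dhankhar et al. 2024), so their errors may vary from state to state.

Two guarantees are known for errors of size $\epsilon$, where indices are measured in units of present value. Katehakis and Veinott (1987, Theorem 1) consider policies that repeatedly select a project and run it until a stopping time. If the reward-to-time ratio of each selection is within $\epsilon$ of the largest current index, the loss is at most $\epsilon$. Fay and Walrand (1991) treat approximately optimal strategies for generalized bandits. To apply the theorem of Katehakis and Veinott one needs, for each state, a good continuation set as well as a number. For the rule that simply follows the largest entry, the bounds of Glazebrook (1982) give only $\epsilon/(1-a)$; see also Gittins et al. (2011).

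Related questions have been studied in scheduling. Scully and van Kreveld (2023) show that in the M/G/1 queue, index errors of a factor $q$ increase the mean response time by at most that factor. Moseley et al. (2025) show that slightly wrong job-size distributions can cost the Gittins policy a factor proportional to the number of jobs. They repair it by lengthening the stopping times computed from those distributions. None of these papers asks what the best use of a table is in the discounted problem, or whether some use of it recovers the guarantee of Katehakis and Veinott.

We answer both questions. Put
$$H\equiv\frac1{1-a},\qquad K\equiv1+a+\cdots+a^{N-2},$$
so that $K$ lies between $1-e^{-1}$ and $1$ times $\min(N-1,H)$. Consider rules that know the states, the rewards and the table, but not the transition probabilities. Let $\epsilon L_{\rm det}$ and $\epsilon L_{\rm ran}$ be the least worst-case losses of deterministic and of randomized rules, over problems with arbitrary bounded rewards. We prove that
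$$\tfrac18\min(N-1,\sqrt H)\le L_{\rm det}\le\min(K,\sqrt H)\quad\text{for all }N\ge2\text{ and }0<a<1,\tag{1}$$
$$L_{\rm ran}=(1+o(1))\frac{\ln K}{\ln\ln K}\quad\text{as }K\to\infty.\tag{2}$$
The lower bounds allow a rule unlimited memory and computation. The upper bounds come from simple rules. For example, when $a=0.9999$ and $N$ is large, following the largest entry can lose nearly $10{,}000\epsilon$. Our deterministic rule loses at most $100\epsilon$, and our randomized rule at most $12\epsilon$.

The source of the loss is as follows. A project may require an investment that raises its index by less than $\epsilon$, so that the table does not show it. A user who then abandons the project forfeits the return, and this can happen in many projects. A user who is slow to abandon projects may instead be detained by an inferior one.

In §2 we express the loss of any policy as the sum of these two costs and find the worst-case loss of the largest-entry rule. In §3 we describe the projects used in the lower bounds. We prove (1) in §4 and (2) in §5. The lower bound of §5 persists when the indices are confined to an interval of length $\delta$. However small the fixed ratio $\epsilon/\delta$ may be, every rule loses an absolute fraction of $\delta$ on some problem once $K$ is large enough. In §6 we show that the harmful errors can arise from successive approximations on the restart-in-$i$ problems of Katehakis and Veinott.

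**2. Decomposition of the loss.** Periods are numbered $t=0,1,\dots$ and projects $n=1,\dots,N$, where $N\ge2$. Let $i^n_s$ be the state of project $n$ after $s$ activations. The sequences $(i^n_s)_{s\ge0}$ are independent countable-state Markov chains with given initial states. Activating project $n$ in state $i$ earns $r^n_i$, and the rewards are bounded. Idle projects neither move nor earn. We omit the superscript when discussing one project. The *index* of state $i$ is
$$m_i\equiv\sup_{\tau\ge1}\frac{E\sum_{s<\tau}a^sr_{i_s}}{E(1-a^\tau)},$$
where $i_0=i$ and $\tau\le\infty$ is a stopping time. Let $V_\pi$ be the expected present value of a nonanticipative policy $\pi$, and let $V^*$ be its supremum. The *loss* of $\pi$ is $V^*-V_\pi$.

An *$\epsilon$-table* is a family of *entries* $g^n_i$ with
$$m^n_i\le g^n_i\le m^n_i+\epsilon\quad\text{for all }n,i.$$
A table with two-sided errors of at most $\epsilon/2$ takes this form on adding $\epsilon/2$. A *rule* receives $a$, $\epsilon$, the state spaces, the initial states, the rewards and the table. It returns a policy, which may use the whole history of observed states. The rule is *deterministic* if that policy does not randomize.

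Take the supremum of a rule's loss, divided by $\epsilon$, over all problems with the given $N$ and $a$ and all their $\epsilon$-tables. The infimum of this quantity over deterministic rules is $L_{\rm det}$, and its infimum over all rules is $L_{\rm ran}$. By scaling the rewards, neither depends on $\epsilon$.

We use the stopping problem with value
$$w(i,m)\equiv\sup_{\tau\ge0}E\sum_{s<\tau}a^s\bigl(r_{i_s}-(1-a)m\bigr),\qquad i_0=i.$$
The following facts are standard (Whittle 1980; Katehakis and Veinott 1987, §§3–4). If $m\ge m_i$, then $w(i,m)=0$. If $m\le m_i$, then
$$w(i,m)=r_i-(1-a)m+aEw(i_1,m).\tag{3}$$
The supremum is attained by $\sigma\equiv\min\{s\ge0:m_{i_s}\le m\}$. Hence, by the definition of the index,
$$0\le w(i,m)\le(m_i-m)^+E(1-a^\sigma).\tag{4}$$

After $s$ activations, define the *floor*, the *table floor* and the *credit* of a project by
$$M_s\equiv\min_{u\le s}m_{i_u},\qquad G_s\equiv\min_{u\le s}g_{i_u},\qquad D_s\equiv w(i_s,M_s).$$
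Then $M_s\le G_s\le M_s+\epsilon$ and $D_0=0$. Also $D_{s+1}=w(i_{s+1},M_s)$, because either $M_{s+1}=M_s$ or both sides vanish.

Say that the project is *at a low* if $g_{i_s}=G_s$. At a low, (4) gives
$$D_s\le m_{i_s}-M_s\le\epsilon,\tag{5}$$
and, if $s\ge1$,
$$D_s\le(m_{i_s}-M_{s-1})^+\le(\epsilon-G_{s-1}+G_s)^+.\tag{6}$$

Given a policy, let $M^n(t)$, $G^n(t)$ and $D^n(t)$ be these quantities for project $n$ at the start of period $t$. Let $M(t)$ and $G(t)$ be the floor and table floor of the active project. Let $Z(t)$ be the total credit of the idle projects. Let $M^*(t)$ be the $(t+1)$st largest of all the numbers $M^n_s$, counted with multiplicity. It does not depend on the policy. For a bounded process $y$, write
$$\langle y\rangle\equiv(1-a)E\sum_{t\ge0}a^ty(t).$$

The floor is the prevailing charge of Weber (1992), and the next result is his argument with its slack made explicit. The conservation laws of Bertsimas and Niño-Mora (1996) give another way to account for the loss.

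PROPOSITION 1. (Decomposition of the Loss). *We have $V^*=\langle M^*\rangle$. For every policy,*
$$V^*-V_\pi=\langle M^*-M\rangle+\langle Z\rangle,\tag{7}$$
*both terms on the right are nonnegative, and $M^*(t)\le\max_nM^n(t)$.*

PROOF. Put $\bar D(t)\equiv\sum_nD^n(t)$. By (3), the reward in period $t$ has the same expectation as
$$(1-a)M(t)+\bar D(t)-a\bar D(t+1)-(1-a)Z(t).$$
Multiply by $a^t$ and sum. Since $\bar D$ is bounded and $\bar D(0)=0$, we obtain $V_\pi=\langle M\rangle-\langle Z\rangle$.

Each partial sum of $M(0),M(1),\dots$ is at most the corresponding partial sum of $M^*(0),M^*(1),\dots$. Summation by parts gives $\langle M\rangle\le\langle M^*\rangle$. Now consider the policy that selects a project of largest floor and keeps it until its floor drops. It has $M=M^*$ and $Z=0$. Thus $V^*=\langle M^*\rangle$, and (7) follows.

Finally, at least $t+1$ pairs $(n,s)$ have $M^n_s\ge M^*(t)$, and only $t$ activations precede period $t$. For a pair not yet used, $M^n_s\le M^n(t)$. ■

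The *largest-entry rule* activates a project with largest current entry, breaking ties in favor of the smallest label. To describe its behavior, let the pair $(n,s)$ stand for the $(s+1)$st activation of project $n$. Order the pairs by decreasing $G^n_s$, then by increasing $n$, then by increasing $s$.

LEMMA 2. (Merging). *For any real entries, the largest-entry rule executes in each period the first pair not yet executed, and every idle project is at a low.*

PROOF. The pairs of each project occur in their natural order. So the first unexecuted pair belongs to the project of smallest label among those with largest $G^n(t)$. If all projects are at lows, as in period $0$, the rule chooses this project.

Otherwise, by induction, the only project not at a low is the one just activated. Its table floor has not changed, so it still owns the first unexecuted pair. Its entry exceeds its table floor, so the rule chooses it again. ■

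PROPOSITION 3. (Largest-Entry Rule). *The supremum of the loss of the largest-entry rule over all problems and $\epsilon$-tables is $K\epsilon$.*

PROOF. By Lemma 2 and (5), an idle project $n$ has $D^n(t)\le\epsilon$. It also satisfies
$$M^n(t)+D^n(t)\le G^n(t)\le G(t)\le M(t)+\epsilon.$$
At most $t$ projects have positive credit. If the largest floor belongs to an idle project, apply the displayed bound to that project and $D^n(t)\le\epsilon$ to the others. Otherwise only the latter bound is needed. In either case,
$$\max_nM^n(t)-M(t)+Z(t)\le\epsilon\min(t+1,N-1).$$
Since $\langle\min(t+1,N-1)\rangle=K$, Proposition 1 gives the upper bound.

Conversely, fix $0<\theta<1$. Let project $N$ always earn $0$. Let each other project earn $-\theta\epsilon$ in its initial state and $0$ thereafter. Those initial states have index $-\theta\epsilon$. Give them the entry $(1-\theta)\epsilon$, and give all other states the entry $0$. The rule activates the $N-1$ initial states first and loses $\theta K\epsilon$. ■

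**3. Search projects.** For the lower bounds we need projects about which a user learns nothing until it is too late. A *search project with prize $\delta$* has states $0,1,2,\dots$, which earn nothing, and an absorbing state $*$, which earns $(1-a)\delta$ and so has index $\delta$. It starts in state $0$. Activation in state $s$ is a *success*, leading to $*$, with probability $x_s(1-a)/a<1$. Otherwise it leads to $s+1$. Call $x_s\ge0$ the *intensity* of state $s$. If the intensities are constant from some state on, those states can be merged into one without changing any index.

Put
$$\omega_s\equiv\prod_{u<s}\bigl(1-(1-a)(1+x_u)\bigr),\qquad f(m)\equiv\frac m{\delta-m}\quad(0\le m<\delta).$$
Thus $\omega_s$ is $a^s$ times the probability that the first $s$ activations fail, and $f$ is increasing. The *mean* of an interval of states is the average of its intensities with weights $\omega_u$. It depends only on the intensities in that interval.

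For $m<\delta$, one never stops at $*$ in the stopping problem of §2. So from state $s$ it suffices to consider stopping on reaching a state $s'$, where $s<s'\le\infty$. The expected discounted sum of $r-(1-a)m$ is then
$$\frac{(1-a)(\delta-m)}{\omega_s}\sum_{s\le u<s'}\omega_u\bigl(x_u-f(m)\bigr).$$
It follows that
$$f(m_s)=\sup_{s<s'\le\infty}\bigl(\text{mean of }[s,s')\bigr).\tag{8}$$
It also follows that the mean of $[s,\infty)$ is $f(v)$, where $v$ is the value of running the project forever from $s$.

LEMMA 4. (Blocks). *Suppose the numbered states are partitioned into consecutive intervals, called blocks, with means $f(y_1)\ge f(y_2)\ge\cdots$. Suppose the intensities are nondecreasing within each block. Then the first state of block $j$ has index $y_j$. For every state $s$ of block $j$, the number $f(m_s)$ lies between $f(y_j)$ and the supremum of the intensities in that block.*

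PROOF. An initial piece of a block has mean at most that of the block. A final piece has mean at least that of the block. An interval starting in block $j$ consists of a piece of that block followed by initial pieces, possibly whole, of later blocks. Now apply (8). ■

In this situation the floor is $y_j$ throughout block $j$. It remains $y_j$ forever if a success occurs there.

**4. Minimax loss of deterministic rules.** We give the user projects whose entries decline slowly. A deterministic rule either spreads its effort over many of them or follows a few far down. In the first case we place an investment just before the point at which each project is left. In the second case we make an untried project the best one.

THEOREM 5. (Lower Bound for Deterministic Rules). *For every integer $U\ge1$ and every $0<\theta<1$,*
$$L_{\rm det}\ge a^U\min\Bigl\{(1-\theta)(N-1),\ U\sqrt{2\theta(1-\theta)/H}-(1-\theta)\Bigr\}.\tag{9}$$
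*Moreover, $L_{\rm det}\ge\frac18\min(N-1,\sqrt H)$, and $L_{\rm det}/(N-1)\to1$ whenever $N/\sqrt H\to0$.*

PROOF. Take $\epsilon=1$ and a large prize $\delta$. Every project has the states $0,\dots,U,*$ and the entries
$$g_s\equiv U+H-\theta s,\qquad g_*\equiv\delta.$$
For $0\le c\le U$, define a project of *type $c$* as follows.

- A state $s\ge c$ has intensity $f(g_s)$, and failure leaves it unchanged. Its index is $g_s$.
- A state $s\le c-2$ has intensity $f(g_s-1)$, and failure leads to $s+1$.
- If $c\ge1$, failure in state $c-1$ leads to $c$. The intensity of $c-1$ is chosen in $[0,f(g_c)]$ so that running forever from $c-1$ has value $g_{c-1}-1$.

The last choice is possible by continuity. Indeed, the two extreme intensities give the values $ag_c$ and $g_c$. The target is $g_c-(1-\theta)$, and $ag_c\le g_c-1$ because $g_c\ge H$.

By Lemma 4, each state $s<c$ has index $g_s-1$. So $g$ is a $1$-table for every type. If $c\ge1$, a project that has reached state $c$ has floor $g_{c-1}-1$. Its credit is $1-\theta$ while it stays there, and is larger after a success.

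Fix a deterministic rule. Run it for $U$ periods on projects of type $U$, assuming that no success occurs. Let $c_n$ be the number of activations of project $n$, so that $\sum_nc_n=U$. Let $q$ be the number of positive $c_n$.

Now consider the problem in which project $n$ has type $c_n$. Let $F$ be the event that the first $U$ periods bring no success. On $F$ the rule makes the same observations and decisions in those periods as before. From period $U$ on, at least $q-1$ idle projects then have credit at least $1-\theta$. Thus
$$\langle Z\rangle\ge P(F)\,a^U(q-1)(1-\theta).\tag{10}$$

If $q<N$, some project has type $0$, so $M^*(t)=g_0\ge M(t)$ for all $t$. When project $n$ is activated in a state $s<c_n$, we have $g_0-M(t)=\theta s+1\ge\theta(s+\frac12)$. Hence
$$\langle M^*-M\rangle\ge P(F)\,\frac{a^U\theta}{2H}\sum_nc_n^2\ge P(F)\,a^U\frac{\theta U^2}{2Hq}.\tag{11}$$

If $q=N$, use (7) and (10). If $q<N$, add (10) and (11) and use
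$$\frac{\theta U^2}{2Hq}+q(1-\theta)\ge U\sqrt{2\theta(1-\theta)/H}.$$
All intensities are at most $f(g_0)$, which tends to $0$ as $\delta\to\infty$. So $P(F)\to1$ uniformly in the $c_n$, and (9) follows.

If $H\ge8$, take $\theta=\frac12$ and $U=\lfloor H\rfloor-1$. Then $a^U\ge a^{H-1}\ge e^{-1}$. The second term of the minimum in (9) is at least $\sqrt{H/2}-1\ge\sqrt{H/8}$. Since $e\sqrt8<8$, this proves the second assertion for $H\ge8$.

If $H<8$, it suffices to show that $L_{\rm det}\ge\frac12$. Give each project a single numbered state, with entry $1$. In the absence of successes, some project receives at most half of the discounted time. Give it index $1$ and the others index $0$. Then $M^*=1$, while $\langle M\rangle\le\frac12+o(1)$ as $\delta\to\infty$.

Finally, let $N/\sqrt H\to0$. Fix $\theta$ and take $U=\lfloor\theta H\rfloor$. Then (9) gives $\liminf L_{\rm det}/(N-1)\ge e^{-\theta}(1-\theta)$. Let $\theta\downarrow0$, and note that $L_{\rm det}\le K\le N-1$ by Proposition 3. ■

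Thus the largest-entry rule is asymptotically best among deterministic rules when $N$ is small compared with $\sqrt H$. For larger $N$ one can exploit (6), which says that a sharp fall in the table floor certifies a small credit.

Put $\kappa\equiv\sqrt{1-a}$. The *patient rule* selects a project with largest current entry $\ell$ and activates it repeatedly. The project's *depth* is $(\ell-G)/\epsilon$, where $G$ is its table floor. Suppose an activation changes the depth from $d$ to $d'$. If
$$d'>\frac{1+d}{1+\kappa},$$
the rule *releases* the project and selects anew among all the projects. Otherwise it continues with the same project.

THEOREM 6. (Patient Rule). *For every problem and every $\epsilon$-table, the patient rule loses at most $\epsilon/\sqrt{1-a}$.*

PROOF. If $d\le1/\kappa$, then $d\le(1+d)/(1+\kappa)\le1/\kappa$. By induction, therefore, each selection starts at depth $0$, the depth at any activation is at most $1/\kappa$, and each release follows a strict fall in the table floor. In particular, all projects are at lows whenever a selection is made.

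Let $d_t$ be the depth of the active project at the start of period $t$. No floor exceeds the entry $\ell$ of the latest selection, so Proposition 1 gives
$$M^*(t)-M(t)\le\epsilon(1+d_t).$$

Let $\epsilon z_{t+1}$ be the credit of the project released at the end of period $t$. Put $z_{t+1}=0$ if there is no release, and $z_0=0$. Then
$$z_{t+1}+\kappa d_{t+1}\le\frac{\kappa(1+d_t)}{1+\kappa}.\tag{12}$$
If there is no release, this is the condition for continuing. If there is one, then $d_{t+1}=0$, and (6) gives $z_{t+1}\le(1+d_t-d')^+$, which is at most the right side of (12).

Put $W\equiv E\sum_ta^tz_t$ and $Y\equiv E\sum_ta^td_t$. Multiply (12) by $a^{t+1}$ and sum. Since $a=1-\kappa^2$ and $d_0=0$, we get
$$W+\kappa Y\le\kappa(1-\kappa)(\kappa^{-2}+Y),$$
that is, $1+\kappa^2Y+W\le1/\kappa$. Also $Z(t)\le\epsilon\sum_{u\le t}z_u$, so $\langle Z\rangle\le\epsilon W$. By (7), the loss is at most $\epsilon(1+\kappa^2Y+W)\le\epsilon/\kappa$. ■

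Proposition 3 and Theorems 5 and 6 prove (1).

**5. Minimax loss of randomized rules.** Against a randomized rule we cannot tell where a project will be left. We therefore construct $k$ types of project with a common table such that, at every stage, some type has a large investment outstanding. Each type consists of blocks of rapidly increasing length, each finite block begins with an investment, and the blocks of different types are staggered. We then average over the types, in the manner of Yao (1977).

PROPOSITION 7. (Staggered Investments). *Let $k\ge3$, $J\ge k$ and $\gamma\ge2$ be integers, and put $b\equiv\lceil kH/N\rceil$. Suppose that*
$$b\gamma^J\le H/4,\qquad\gamma^{k-2}\ge4kJ+1,\qquad J\epsilon\le1/32.\tag{13}$$
*Then there are $k$ types of search project with prize $1$ and a common $\epsilon$-table having the following property. Every policy, randomized or not, loses at least*
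$$\bigl((1-e^{-k})J/k-2\bigr)\epsilon$$
*for some assignment of types to the $N$ projects.*

PROOF. *The types.* Put $\eta\equiv\epsilon/k$ and $\mu_j\equiv\frac12-(j+1)\eta$ for $-1\le j<J+k$. By (13), these numbers lie in $[\frac13,\frac12]$. On that interval $\frac12\le f\le1$ and $2\le f'\le4$. Put
$$b_j\equiv\begin{cases}0,&0\le j<k,\\ b\gamma^{j-k},&k\le j<J+k,\\ \infty,&j\ge J+k,\end{cases}$$
and let $B_j\equiv[b_j,b_{j+k})$ for $0\le j<J+k$. For $c=0,\dots,k-1$, the blocks of type $c$ are the $B_j$ with $j\equiv c\pmod k$. They partition the numbered states.

On an infinite block $B_j$, let every intensity be $f(\mu_j)$. On a finite block $B_j$, start with all intensities $0$. Raise them continuously to $f(\mu_{j-1})$, one at a time from right to left, and stop when the mean is $f(\mu_j)$. The block then consists of zeros, followed by at most one intermediate value, followed by copies of $f(\mu_{j-1})$.

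All intensities are at most $1$ and $H\ge4$, so the success probabilities are less than $1$. Every state $u$ of a finite block has $u\le H/4$, whence
$$\tfrac12\le1-2u/H\le\omega_u\le1.\tag{14}$$

*The table.* By Lemma 4, the indices in $B_j$ lie in $[\mu_j,\mu_{j-1}]$. A state in $[b_j,b_{j+1})$, where $k-1\le j<J+k$, belongs to the blocks $B_{j-k+1},\dots,B_j$. For every type, its index therefore lies in $[\mu_j,\mu_{j-k}]$, an interval of length $\epsilon$. Give it the entry $\mu_{j-k}$, and give $*$ the entry $1$.

*The maximum value.* Whatever the types, each project has floor at least $\mu_{k-1}$ at each of its first $b$ activations. Its floor is always at least $\mu_{J+k-1}=\mu_{k-1}-J\eta$. Since $a^{Nb}\le e^{-k}$, Proposition 1 gives
$$V^*\ge\mu_{k-1}-e^{-k}J\eta.\tag{15}$$

*The value of a given policy.* Assign the types independently and uniformly. The state sequence of a search project is determined by its time of success. Hence the projects now behave as independent copies of a single *mixed* search project. Let $\omega^c_u$ and $x^c_u$ be the weights and intensities of type $c$. Those of the mixed project satisfy
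$$\bar\omega_u=\frac1k\sum_c\omega^c_u,\qquad\bar\omega_u\bar x_u=\frac1k\sum_c\omega^c_ux^c_u.$$
The average of a policy's value over the assignments is its value for $N$ mixed projects. By Proposition 1, this is at most the initial index of the mixed project.

We claim that this index is at most $\mu_{J-k}$. Put $y\equiv f(\mu_{J-k})$, so that $0\le1-y\le4J\eta$. By (8), we must show that
$$\Phi(s)\equiv\sum_c\sum_{u<s}\omega^c_u(x^c_u-y)\le0\quad\text{for all }s\ge1.$$
A state $u\ge b_J$ lies only in blocks $B_j$ with $j>J-k$, so all its intensities are at most $y$. We may therefore assume that $s\le b_J$.

Choose $l$ with $b_{l+1}<s\le b_{l+2}$. Then $k\le l+2\le J$, so $B_l$ is finite, and
$$b_l\le s/2,\qquad b_{l+k}\ge\gamma^{k-2}s.$$
For the type that has the block $B_l$, put
$$C\equiv\sum_{b_l\le u<s}\omega_u\bigl(f(\mu_l)-x_u\bigr)=\sum_{s\le u<b_{l+k}}\omega_u\bigl(x_u-f(\mu_l)\bigr).$$
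The two sums are equal because $B_l$ has mean $f(\mu_l)$.

If every intensity in the first sum is zero, then (14) and (13) give $C\ge s/8\ge4J\epsilon s$. Otherwise every intensity in the second sum equals $f(\mu_{l-1})\ge f(\mu_l)+2\eta$, and they give
$$C\ge(\gamma^{k-2}-1)s\eta\ge4J\epsilon s.$$

In $\Phi(s)$, replace the intensities of this type on $[b_l,s)$ by $f(\mu_l)$, leaving the weights unchanged. This raises the sum by $C$, and each of the $ks$ resulting terms is at most $1-y$. Thus $\Phi(s)+C\le4J\eta ks=4J\epsilon s$, which proves the claim.

By the claim and (15), the average loss is at least
$$\mu_{k-1}-e^{-k}J\eta-\mu_{J-k}=\bigl((1-e^{-k})J-2k+1\bigr)\eta.$$
Some assignment has at least the average loss. ■

Every type has constant intensity from state $b_{J+k-1}$ on. So the projects may be taken to have finitely many states.

THEOREM 8. (Lower Bound for All Rules). *For each $0<\rho<1$ there are $c>0$ and $K_0$ with the following property. If $K\ge K_0$ and $\epsilon,\delta>0$, then every rule loses at least*
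$$\min\Bigl\{(1-\rho)\,\epsilon\,\frac{\ln K}{\ln\ln K},\ c\delta\Bigr\}$$
*on some finite-state problem with rewards in $[0,(1-a)\delta]$ and some $\epsilon$-table.*

PROOF. By scaling, assume $\delta=1$. Fix an integer $k>8/\rho$, so that $e^{-k}<\rho/4$. Put
$$\Lambda\equiv\frac{\ln K}{\ln\ln K},\qquad J\equiv\lceil(1-\rho/2)k\Lambda\rceil,\qquad\gamma\equiv\bigl\lceil(4kJ+1)^{1/(k-2)}\bigr\rceil.$$
As $K\to\infty$,
$$\frac{J\ln\gamma}{\ln K}\to\frac{1-\rho/2}{1-2/k}<1.$$
Also $H/b\ge\min(N,H)/(k+1)\ge K/(k+1)$. So for large $K$ the first two conditions in (13) hold, and $k\le J\le k\Lambda$.

Apply Proposition 7 with $\epsilon'\equiv\min(\epsilon,1/(32J))$ in place of $\epsilon$. An $\epsilon'$-table is an $\epsilon$-table. The rule receives the same data for every assignment of types, so it returns the same policy. For large $K$, its loss on some assignment is at least
$$\bigl((1-\rho/4)(1-\rho/2)\Lambda-2\bigr)\epsilon'\ge(1-\rho)\Lambda\epsilon'.$$
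The theorem follows with $c=(1-\rho)/(32k)$. ■

We now give a rule that matches this bound. Label the projects in nonincreasing order of their initial entries. Fix $\lambda>1$ and put $\theta\equiv\epsilon/\ln\lambda$. Draw independent exponential random variables $\xi_1,\dots,\xi_N$ with mean $1$, and put
$$X_n\equiv\theta\Bigl(\xi_n-\frac{n-1}K\Bigr).$$
The *shifted rule* is the largest-entry rule for the entries $g^n_i+X_n$. The shifts are drawn only once, after which the policy is an ordinary index rule.

Exponential perturbations were used by Kalai and Vempala (2005) in on-line learning and by Miller et al. (2013) in graph decomposition. The comparison of densities at the end of the next proof is standard in that setting. The step particular to bandits is (17). It bounds the idle credit of a project by the extra share of time that a further shift of $\epsilon$ would give it.

THEOREM 9. (Shifted Rule). *For every problem, every $\epsilon$-table and every $\lambda>1$, the shifted rule loses at most*
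$$\epsilon\Bigl(\lambda+\frac{2+\ln(K+1)}{\ln\lambda}\Bigr).$$

PROOF. We bound the two terms of (7) in turn.

*The floors.* If $t+1<N$, one of the projects $1,\dots,t+1$ has not been activated before period $t$. Its table floor is at least that of every project with a larger label. Hence, for every $t$, the maximum of $G^n(t)$ is attained at some $k\le\min(t+1,N)$. By Lemma 2, the active project maximizes $G^n(t)+X_n$. Therefore
$$M^*(t)-M(t)\le G^k(t)-G(t)+\epsilon\le\epsilon+\max_nX_n+\frac\theta K\min(t,N-1).$$
Now $\langle\min(t,N-1)\rangle=aK$. Also, for $y\ge0$,
$$P(\max_nX_n>\theta y)\le e^{-y}\sum_{n\ge1}e^{-(n-1)/K}\le(K+1)e^{-y},$$
so $E\max_nX_n\le\theta(1+\ln(K+1))$. Thus
$$\langle M^*-M\rangle\le\epsilon+\theta\bigl(2+\ln(K+1)\bigr).\tag{16}$$

*The credits.* Fix a project $n$. Let $p(y)\le\infty$ be the number of pairs $(k,u)$ with $k\ne n$ for which either $G^k_u+X_k>y$, or $G^k_u+X_k=y$ and $k<n$. The function $p$ is nonincreasing. By Lemma 2, the pair $(n,s)$ is executed in period $s+p(G^n_s+X_n)$, or never if this number is infinite. With $a^\infty=0$, put
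$$Q_n(x)\equiv(1-a)\sum_{s\ge0}a^{s+p(G^n_s+x)}.$$
This is the share of discounted time that project $n$ would receive if its shift were $x$. The random function $Q_n$ is independent of $X_n$, and $\sum_nQ_n(X_n)=1$. We claim that
$$\bigl\langle D^n(t)\,1\{n\text{ is idle in period }t\}\bigr\rangle\le\epsilon\,E\bigl[Q_n(X_n+\epsilon)-Q_n(X_n)\bigr].\tag{17}$$

Omit the superscript $n$, and write $p_u\equiv p(G_u+X_n)$ and $p^+_u\equiv p(G_u+X_n+\epsilon)$. Suppose the project is idle in period $t$ and has been activated $s$ times. Then $j\equiv t-s$ is the number of earlier periods in which it was idle. Put
$$\sigma_t\equiv\min\{v\ge0:m_{i_{s+v}}\le M_s\}.$$
The project is at a low. By (4), (5) and the Markov property, $D^n(t)$ is at most $\epsilon$ times the conditional expectation of $1-a^{\sigma_t}$, given the shifts and the history up to period $t$.

Let $s\le u<s+\sigma_t$. Then the indices of $i_s,\dots,i_u$ all exceed $M_s$. Hence $s\ge1$ and $M_u=M_{s-1}$, so
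$$G_u+\epsilon\ge M_{s-1}+\epsilon\ge G_{s-1}.$$
This gives $p^+_u\le p_{s-1}$. Moreover $p_{s-1}\le j$, because $(n,s-1)$ was executed before period $t$. Finally $j<p_u$, because $j+1$ pairs of other projects are executed by the end of period $t$, and $(n,u)$ is not. Therefore
$$a^t(1-a^{\sigma_t})=(1-a)\sum_{s\le u<s+\sigma_t}a^{u+j}\le(1-a)\sum_{u\ge0}a^{u+j}\,1\{p^+_u\le j<p_u\}.$$
Distinct idle periods have distinct values of $j$. Summing over them, we obtain
$$(1-a)\sum_{t\text{ idle}}a^t(1-a^{\sigma_t})\le(1-a)\sum_{u\ge0}a^u\bigl(a^{p^+_u}-a^{p_u}\bigr)=Q_n(X_n+\epsilon)-Q_n(X_n).$$
Taking expectations proves (17).

The density of $X_n+\epsilon$ is at most $e^{\epsilon/\theta}=\lambda$ times that of $X_n$. Hence $EQ_n(X_n+\epsilon)\le\lambda EQ_n(X_n)$. Summing (17) over $n$ gives $\langle Z\rangle\le\epsilon(\lambda-1)$. Adding (16) completes the proof. ■

For large $K$, take $\lambda=\ln K/(\ln\ln K)^2$ in Theorem 9, and let $\delta\to\infty$ in Theorem 8. Together they prove (2).

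**6. Comparison with computed stopping times.** *Successive approximations.* In the restart-in-$i$ problem one may, before any period, return the project to state $i$. Let $\mathbf R_i$ be its optimal-return operator and $v^i$ its value vector. Katehakis and Veinott (1987) show that $v^i_i=m_i$. Suppose all rewards lie between $(1-a)\alpha$ and $(1-a)\beta$. Their method starts from any vector $u$ with $\mathbf R_iu\le u$ and components in $[\alpha,\beta]$, and it estimates $m_i$ by $(\mathbf R_i^Tu)_i$. These estimates form an $a^T(\beta-\alpha)$-table. The same computation supplies the continuation sets.

Our lower bounds apply once those sets are discarded. For search projects with prize $\delta$, take $\alpha=0$ and $\beta=2\delta$. Adding a constant $c_i\in[0,\delta]$ to each component of $v^i$ gives an admissible starting vector, and the resulting estimate is $m_i+a^Tc_i$. So every $a^T\delta$-table can arise in this way.

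*The standard starting vector.* The largest-entry rule can fail even when every component of $u$ is $\beta$. Take $\alpha=0$ and $\beta=1$. Choose an integer $d$ with $a^d\le\frac12$, and put $\mu\equiv a^d/(1+a^d)$. Let $T$ be an odd multiple of $d$, so large that $\Delta\equiv a^T/7$ is at most $(1-a)\mu/2$.

Consider a project that moves cyclically through states $1,\dots,2d$, earning $0$ in the first $d$ of them and $1-a$ in the rest. State $1$ has index $\mu$, which is also the value of cycling forever. An additional state $0$ earns $(1-a)\mu-\Delta$ and leads to state $1$. The entry of a state is $a^T$ plus the best $T$-period reward in its restart problem.

In the restart-in-$1$ problem, each run of rewarded periods has length at most $d$ and follows at least $d$ unrewarded periods. So no reward can be obtained earlier than by never restarting, and
$$g_1=a^T+\mu(1-a^{T-d}).$$
In the restart-in-$0$ problem, one can use state $0$ once, complete $(T-d)/(2d)$ cycles, and restart in each of the last $d-1$ periods. Hence
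$$g_0\ge a^T+\mu(1-a^T)-\Delta-\tfrac12\mu(a^{T-d}-a^T).$$
It follows that
$$g_0-g_1\ge\frac{a^T(1-a^d)}{2(1+a^d)}-\Delta\ge\frac{a^T}6-\Delta>0.$$

Start one such project in state $1$ and $N-1$ of them in state $0$. The largest-entry rule first activates all of the latter, after which at most $\mu$ can be earned. It therefore loses at least $Ka^T/7$, although no entry is in error by more than $a^T$.

*Rounding.* Errors that preserve the order of each project's indices cost much less. Suppose the entries of each project are a nondecreasing function of its indices, as when exact indices are rounded up. By Lemma 2, the largest-entry rule leaves a project only after a strict fall in its table floor. The floor then falls too, so the credit is zero. Thus $Z=0$, and by Proposition 1 the loss is at most $\epsilon$.

*Remaining questions.* We have not determined the best constant in (1) when $N$ is of order $\sqrt H$ or larger. Also, the proof of Theorem 5 lets the range of the rewards be large relative to $\epsilon$. For a prescribed range $\delta$ and large $K$, Theorems 8 and 9 and the trivial bound $\delta$ show that the minimax loss of randomized rules has order $\min(\delta,\epsilon\ln K/\ln\ln K)$. The corresponding order for deterministic rules is not settled here.
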